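# Sharp Limits of Multiclass Robustness under ℓ∞ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the best possible accuracy under ℓ∞ attacks of radius ε decays with the number of classes K. There are two contributions. (1) For any product distribution, we prove that a natural measure of how many robust decision regions fit into the feature space is exactly multiplicative over the coordinates. (2) We deduce bounds that hold for every classifier, with matching constructions. For uniform features on a cube, the best worst-class accuracy is $(1-2\varepsilon)^{\log_2K}$ when K is a power of two and the dimension is at least $\log_2K$. For standard Gaussian features in dimension at least K, the best accuracy is $\exp(-2\varepsilon\sqrt{2\ln K})$ up to a factor $e^{O(\varepsilon+\varepsilon^2)}$. This is twice the exponent given by the bound of Fawzi, Fawzi and Fawzi. For arbitrary i.i.d. features, the optimal power of K is given by a one-dimensional formula.

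## 1 Introduction

### 1.1 Context

A classifier resists an attack only at points far from its decision boundaries. Each additional class requires more boundary, so part of the vulnerability of a many-class system is unavoidable, however it is trained. Fawzi et al. (2018) gave a bound expressing this and asked how tight it is. It is attained by two half-spaces, but it leaves the true dependence on the number of classes open.

The difficulty is that isoperimetry describes the best shape of one region, while the K regions of a classifier must fit together. We solve this joint problem for the ℓ∞ threat model, in which the attacker may change every feature by at most ε.

### 1.2 Overview of related works

**Class-by-class bounds.** For Gaussian features and $K\ge5$ equiprobable predicted classes, Fawzi et al. (2018, Theorem 1) bound the fraction of robust points by
$$\sqrt{\pi/2}\,\exp\Big(-\varepsilon^2/2-\varepsilon\sqrt{\ln\big(K^2/(4\pi\ln K)\big)}\Big).$$
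This is proved for Euclidean attacks and therefore also applies to ℓ∞ attacks. Its exponent is asymptotic to $\varepsilon\sqrt{2\ln K}$. A coordinate half-space shows that no analysis of a single region can improve it.

Shafahi et al. (2019) use Gaussian comparison to treat classes with bounded densities on the unit cube. Isoperimetry for one set in the supremum distance was studied by Bollobás and Leader (1991) and Barthe (2004). On the cube, it already yields a power law in K. For small ε its exponent is at best about $e\varepsilon$, as corner boxes of side $1/e$ show. The true exponent is about $2\varepsilon/\ln2$, and we find it for every ε.

**Joint bounds.** Milman and Neeman (2022) determined the Gaussian partitions of least Euclidean perimeter when $K\le n+1$, where n is the dimension. Issenhuth et al. (2023) applied this to generative models and noted that the case $K>n+1$ is unknown. Passing to Euclidean attacks cannot give our Gaussian bound, since the exponent $\sqrt2\,\varepsilon\sqrt{2\ln K}$ is achievable against them.

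For a given distribution, optimal transport yields variational bounds on the adversarial error. See Bhagoji et al. (2019) for two classes and García Trillos et al. (2023) for several. These do not give the dependence on K explicitly.

**Techniques.** Our induction over coordinates follows the pattern of the tensorization of hypercontractivity (Bonami, 1970). The convexity criterion for generalized means is classical (Hardy et al., 1952, §3.16). The counting version of our product formula goes back to Shannon (1956). Our inequality for the cube resembles Kraft's inequality and Hansel's lemma (1964), but applies to regions of arbitrary shape.

### 1.3 Summary of main contributions

- Section 3 proves the product formula (Theorem 1). It gives an adversarial Fano inequality for arbitrary data, including dependent features.
- Section 3.3 solves the bounded-density model on the cube to within a factor $1-2\varepsilon$, for all K and all density bounds (Theorem 2). Section 3.4 gives the optimal exponent for every i.i.d. feature law (Theorem 3).
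- Section 4 shows that predicting the largest coordinate is optimal for Gaussian features, up to a factor independent of K (Theorem 4). It also treats more classes than features (Theorem 5), and ℓp attacks with $2<p<\infty$ (Theorem 6).

## 2 Preliminaries

### 2.1 Classification framework

A *problem* is a random pair $(X,Y)$ with $X\in\mathbb R^n$ and Y uniform on $\{1,\dots,K\}$, where $K\ge2$. The law of X given $Y=i$ is $P_i$. A *classifier* is a Borel map $h:\mathbb R^n\to\{1,\dots,K\}$.

We write $\gamma_n$ for the standard Gaussian measure, Φ for the normal distribution function, and $\bar\Phi=1-\Phi$.

### 2.2 Model of adversarial attack

Fix $\varepsilon>0$ and put $\delta=2\varepsilon$. The *robust regions* of h are
$$R_i=\{x:\ h(x')=i\text{ whenever }\|x'-x\|_\infty\le\varepsilon\}.$$
They are universally measurable, and we replace them by Borel subsets of equal measure when needed. The average and worst-class accuracies are
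$$\operatorname{acc}(h)=\frac1K\sum_iP_i(R_i),\qquad \operatorname{acc}_{\min}(h)=\min_iP_i(R_i).$$
Let $\mathcal A(\mu,K)$ be the supremum of $\operatorname{acc}(h)$ over all classifiers and all problems with $X\sim\mu$. The choice $Y=h(X)$ covers the setting of Fawzi et al.

A finite family of Borel sets is *separated* if any two points in different sets are at ℓ∞ distance greater than δ. Robust regions are separated, because two points within distance δ can both be moved to their midpoint. This midpoint argument also appears in the two-class bounds of Dohmatob (2020).

**Lemma 1.** We have
$$\mathcal A(\mu,K)=\sup\sum_{i=1}^K\min\{\mu(A_i),1/K\},\tag{1}$$
where the supremum is over separated families of K sets. Moreover, a separated family of N sets, each of mass at least q, gives
$$\mathcal A(\mu,K)\ge\tfrac12N\min\{q,1/K\}.\tag{2}$$

*Proof.* The upper bound in (1) follows from $P_i(R_i)/K\le\min\{\mu(R_i),1/K\}$.

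For the converse, inner regularity lets us assume that the $A_i$ are compact. Their closed ε-neighborhoods are disjoint, so some classifier has $R_i\supset A_i$ for all i. Give label i to a portion of $A_i$ of mass $\min\{\mu(A_i),1/K\}$, and label the remaining mass so as to balance the classes. Random labels are allowed.

If $N\le K$, (2) is immediate. Otherwise merge $\lfloor N/K\rfloor\ge N/(2K)$ sets into each class and use $Nq\le1$. ∎

## 3 A product formula for adversarial vulnerability

### 3.1 Measuring separated families

**Definition (gauge).** A *gauge* is an increasing concave bijection w of $[0,1]$, with inverse φ, such that for every probability measure μ the mean
$$M_\mu(g)=w\Big(\int\varphi(g)\,d\mu\Big)$$
is convex on $[0,1]$-valued Borel functions g. We set
$$Z_w(\mu)=\sup\sum_iw(\mu(A_i))\in[1,\infty],$$
where the supremum is over separated families of any finite size.

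For $0<\alpha\le1$, the power $w(q)=q^\alpha$ is a gauge, since its mean is the $L^{1/\alpha}$ norm. We then write $Z_\alpha$.

Concavity and monotonicity give $\min\{q,1/K\}\le w(q)/(Kw(1/K))$. Hence
$$\mathcal A(\mu,K)\le\frac{Z_w(\mu)}{K\,w(1/K)}.\tag{3}$$

The induction requires functions as well as sets.

**Definition (compatibility).** Borel functions $g_1,\dots,g_K:\mathbb R^n\to[0,1]$ are *compatible* if
$$\sum_ig_i(x^i)\le1\quad\text{whenever }\|x^i-x^j\|_\infty\le\delta\text{ for all }i,j.$$

The indicators of a separated family are compatible. On the line, general compatible functions do no better than indicators.

**Lemma 2.** For every gauge w, every probability measure ν on $\mathbb R$, and all compatible $g_1,\dots,g_K$,
$$\sum_iM_\nu(g_i)\le Z_w(\nu).$$

*Proof.* Fix an integer m and let $E_{ik}=\{g_i\ge k/m\}$ for $1\le k\le m$. Consider the connected components of all the sets $E_{ik}+[-\varepsilon,\varepsilon]$, counted with multiplicity. They form a countable collection of intervals.

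Each point z lies in at most m of these intervals. Indeed, let $k_i$ be the largest k with $z\in E_{ik}+[-\varepsilon,\varepsilon]$, or zero if there is none. Choose $x^i$ within ε of z with $g_i(x^i)\ge k_i/m$. Compatibility gives $\sum_ik_i\le m$.

By greedy coloring in order of left endpoints, any finite subcollection splits into m collections of pairwise disjoint intervals. To a component J of $E_{ik}+[-\varepsilon,\varepsilon]$, associate the set $E_{ik}\cap J$, whose ε-neighborhood lies in J. Disjoint intervals then give separated sets, so each color contributes at most $Z_w(\nu)$ to the second sum below. Exhausting the collection, and using that w is continuous and subadditive, we get
$$\sum_{i,k}w(\nu(E_{ik}))\le\sum_{i,k}\sum_Jw(\nu(E_{ik}\cap J))\le mZ_w(\nu).$$

Put $g_i^{(m)}=m^{-1}\sum_k\mathbf 1_{E_{ik}}$. Since $M_\nu$ is convex and $M_\nu(\mathbf 1_E)=w(\nu(E))$, we have $\sum_iM_\nu(g_i^{(m)})\le Z_w(\nu)$. Finally, $g_i^{(m)}\to g_i$ uniformly as $m\to\infty$. ∎

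### 3.2 From one feature to many

The theorems are proved in the appendix.

**Theorem 1 (product formula).** Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$, where the $\mu_j$ are arbitrary probability measures on $\mathbb R$. Suppose that w is a power gauge, or that w is any gauge with $Z_w(\mu_j)=1$ for all j. Then
$$Z_w(\mu)=\prod_{j=1}^nZ_w(\mu_j).$$
Moreover, $\sum_iM_\mu(g_i)\le Z_w(\mu)$ for all compatible functions.

Thus no arrangement of curved or oblique regions beats the best products of one-dimensional families.

**Remark.** The order structure of the line matters. For a uniform feature on a pentagon, with adjacent values in conflict, $Z_\alpha\to2$ as $\alpha\to0$. For two such features the limit is 5, by Shannon's example (1956).

The data themselves need not have independent features, because μ can serve as a reference measure.

**Corollary (adversarial Fano inequality).** For any problem and any product probability measure μ, put $D=K^{-1}\sum_i\mathrm{KL}(P_i\|\mu)$. For $0<\alpha\le1$, every classifier with accuracy $a>0$ satisfies
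$$a\ln\frac{Ka}{\prod_jZ_\alpha(\mu_j)}\le\alpha(D+\ln2).$$

*Proof.* Put $a_i=P_i(R_i)/K$ and $q_i=\mu(R_i)$. Data processing applied to the events $R_i$ gives $\sum_ia_i\ln(1/q_i)\le D+\ln2$. The log-sum inequality gives $\sum_ia_i\ln(a_i/q_i^\alpha)\ge a\ln(a/Z_\alpha(\mu))$. Combine these with $a_i\le1/K$ and Theorem 1. ∎

### 3.3 Case study: the unit cube

**Theorem 2.** Let $0<\varepsilon<1/2$ and
$$\alpha=\frac1{1-\log_2(1-2\varepsilon)}.$$

1. Every separated family in $[0,1]^n$ satisfies $\sum_i\operatorname{vol}(A_i)^\alpha\le1$.
2. If each $P_i$ has a density on $[0,1]^n$ bounded by $U\ge1$, then every classifier satisfies
$$\operatorname{acc}(h)\le\min\{1,U^\alpha/K\},\qquad \operatorname{acc}_{\min}(h)\le\min\{1,UK^{-1/\alpha}\}.$$
If $n\ge\lceil\log_2K\rceil$, each bound is attained to within a factor $1-2\varepsilon$ by a decision tree on some such problem.
3. If $n\ge\lceil\log_2K\rceil$, the supremum of $\operatorname{acc}_{\min}(h)$ over all classifiers and all problems with uniform features lies between
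$$(1-2\varepsilon)^{\lceil\log_2K\rceil}\quad\text{and}\quad(1-2\varepsilon)^{\log_2K}.$$

So each bit of the label costs a factor $1-2\varepsilon$. With uniform features, 1024 classes and $\varepsilon=8/255$, the best worst-class accuracy is $(239/255)^{10}\approx0.523$ in every dimension $n\ge10$.

**Remark (randomized classifiers).** Suppose that h outputs label i with probability $h_i(x)$. The functions $g_i(x)=\inf_{\|x'-x\|_\infty\le\varepsilon}h_i(x')$ are compatible, after passing to Borel minorants equal to them almost everywhere. This is because axis-parallel cubes that meet pairwise have a common point. Hölder's inequality gives $\int g_i\,dP_i\le U^\alpha\|g_i\|_{1/\alpha}$. By Theorem 1, the bound $U^\alpha/K$ on the average accuracy therefore holds for randomized classifiers too.

### 3.4 Computing the optimal exponent

**Theorem 3.** Let ν be any probability measure on $\mathbb R$. If $K\to\infty$ and $n/\ln K\to\rho\in(0,\infty]$, then
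$$\frac{\ln\mathcal A(\nu^{\otimes n},K)}{\ln K}\longrightarrow\inf_{0<\alpha\le1}\big\{\rho\ln Z_\alpha(\nu)+\alpha-1\big\},$$
with the convention $\infty\cdot0=0$.

This covers exponentially many classes, as well as dimensions much larger than $\ln K$.

## 4 Universal bounds for Gaussian features

### 4.1 Bounds in every dimension

For Gaussian features in high dimension, accuracy decays more slowly than any power of K. The sharp bound therefore needs a gauge that is not a power.

**Theorem 4.** For all n, K and ε,
$$\mathcal A(\gamma_n,K)\le\exp\big(-2\varepsilon\sqrt{2\ln K}+8\varepsilon+12\varepsilon^2\big).$$
If $n\ge K$, the classifier $h(x)=\arg\max_{i\le K}x_i$, with $Y=h(X)$, satisfies
$$\operatorname{acc}(h)=\operatorname{acc}_{\min}(h)\ge\exp\big(-2\varepsilon\sqrt{2\ln K}-2\varepsilon^2\big).$$

In particular, at the critical radius $\varepsilon=t/\sqrt{2\ln K}$ and for $n\ge K$, the optimal accuracy converges to exactly $e^{-2t}$. Class-by-class isoperimetry gives only $e^{-t}$.

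### 4.2 More classes than features

**Theorem 5.** Fix ε. Suppose that $K\ge n$ and $\beta:=n/\ln K\to\infty$, and put $s=\ln K/\ln\beta$. Then
$$(1-o(1))\,s\le\frac{-\ln\mathcal A(\gamma_n,K)}{2\varepsilon\sqrt{2\ln\beta}}\le(1+o(1))\lceil s\rceil.$$

The two sides agree whenever K is superpolynomial in n. They always agree to within a factor $2+o(1)$.

### 4.3 Other attack norms

Define $\mathcal A_p$ as before, with ℓp attacks. A covering argument in the style of Blichfeldt (1929) gives its leading exponent at fixed radius.

**Theorem 6.** Fix ε and $2<p<\infty$. If $n\ge K\to\infty$, then
$$\ln\mathcal A_p(\gamma_n,K)=-(1+o(1))\,2^{1-1/p}\varepsilon\sqrt{2\ln K}.$$

## 5 Concluding remarks

Under ℓ∞ attacks, the constraint that many robust regions must fit together reduces to a constraint on a single feature. This identifies optimal or nearly optimal classifiers: threshold trees on the cube, and the largest-coordinate rule for Gaussian data.

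We have not determined the leading constant in Theorem 5 when s is bounded and not an integer. For $2<p<\infty$ we have not found the limit at the critical radius, and we do not treat $p<2$.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1.** We show by induction on n that compatible functions satisfy $\sum_iM_\mu(g_i)\le\prod_jZ_w(\mu_j)$. We may assume that the product is finite. The case $n=1$ is Lemma 2.

Write $\mu=\mu'\otimes\mu_n$ and $Z'=\prod_{j<n}Z_w(\mu_j)\ge1$. Define the Borel functions
$$G_i(t)=M_{\mu'}\big(g_i(\cdot,t)\big).$$
Suppose that $|t^i-t^j|\le\delta$ for all i, j. Then the functions $g_i(\cdot,t^i)$ are compatible on $\mathbb R^{n-1}$, so $\sum_iG_i(t^i)\le Z'$ by induction. Thus the functions $G_i/Z'$ are compatible on $\mathbb R$. By Fubini's theorem and Lemma 2,
$$\sum_iM_\mu(g_i)=\sum_iM_{\mu_n}(G_i)=Z'\sum_iM_{\mu_n}(G_i/Z')\le Z'Z_w(\mu_n).$$
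The second equality holds because either M is homogeneous or $Z'=1$.

Taking indicators gives $Z_w(\mu)\le\prod_jZ_w(\mu_j)$. For a power gauge, the reverse inequality follows by taking all products of sets from one-dimensional separated families. In the other case it follows from $Z_w(\mu)\ge1$. ∎

**Proof of Theorem 2.** We repeatedly use the identity
$$(1-\delta)^{\log_2x}=x^{1-1/\alpha}.\tag{4}$$

*Step 1: the volume inequality.* Take m nonempty compact separated subsets of $[0,1]$. Their ε-neighborhoods are disjoint and lie in $[-\varepsilon,1+\varepsilon]$. Each neighborhood exceeds its set in length by at least δ. The total length of the sets is therefore at most
$$1-(m-1)\delta\le(1-\delta)^{m-1}\le(1-\delta)^{\log_2m}=m^{1-1/\alpha}.$$
By concavity,
$$\sum_i|A_i|^\alpha\le m^{1-\alpha}\big(m^{1-1/\alpha}\big)^\alpha=1.$$
Inner regularity shows that $Z_\alpha=1$ for the uniform law on $[0,1]$. Theorem 1 now gives part 1.

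*Step 2: upper bounds.* Put $v_i=\operatorname{vol}(R_i\cap[0,1]^n)$. Then $P_i(R_i)\le\min\{1,Uv_i\}\le(Uv_i)^\alpha$, and summing gives the bound on the average. Also, some $v_i$ is at most $K^{-1/\alpha}$, which gives the worst-class bound. Uniform features have class densities at most K, so (4) gives the upper bound in part 3.

*Step 3: the trees.* Take a binary tree with m leaves and depth $\lceil\log_2m\rceil$. Suppose that a node at depth $j-1$ has a fraction θ of its leaves on the left. Let it threshold $x_j$ at $(1-\delta)\theta+\varepsilon$. The intervals on which this decision is robust have lengths $(1-\delta)\theta$ and $(1-\delta)(1-\theta)$. Multiplying along paths, each leaf contains a robust box with volume between
$$q_m:=(1-\delta)^{\lceil\log_2m\rceil}/m\quad\text{and}\quad1/m.$$

For part 3, take $m=K$, give each box its own label, and balance the classes using the remaining volume. Every class then has accuracy at least $Kq_K$.

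For part 2, a density bounded by U can put mass at least $\min\{1,Uq_m\}$ on such a box. The choice $m=K$ proves the worst-class claim, since $q_K\ge(1-\delta)K^{-1/\alpha}$. For the average, take $m=\min\{K,\lceil U^\alpha\rceil\}$. Then $\lceil\log_2m\rceil\le1+\alpha\log_2U$, so $mq_m\ge(1-\delta)U^{\alpha-1}$ by (4). The class accuracies sum to at least
$$\min\{m,Umq_m\}\ge(1-\delta)\min\{K,U^\alpha\}.\qquad∎$$

**Proof of Theorem 3.** Let $F(\rho)$ denote the claimed limit. Theorem 1 and (3) give $\mathcal A\le Z_\alpha(\nu)^nK^{\alpha-1}$ for every α. This proves the upper bound.

For the lower bound, first let $\rho<\infty$. Let $\mathcal C$ be the convex hull of the pairs
$$(H,E)=\Big(-\sum_jr_j\ln r_j,\ \sum_jr_j\ln\nu(A_j)\Big),$$
where $(A_j)$ is a separated family with positive masses and r is a probability vector.

Write a point $(H,E)\in\mathcal C$ as a finite convex combination of such pairs, and split the coordinates into blocks in those proportions. In each block, take all products in which $A_j$ occurs with frequency $r_j$, up to rounding. By Stirling's formula, this gives $e^{n(H+o(1))}$ separated sets, each of mass $e^{n(E+o(1))}$. By (2),
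$$\liminf\frac{\ln\mathcal A}{\ln K}\ge\rho H+\min\{\rho E,-1\}=\min_{0\le\alpha\le1}\{\rho(H+\alpha E)+\alpha-1\}.$$

The last expression is affine in each of α and $(H,E)$, and $[0,1]$ is compact. The minimax theorem therefore lets us exchange the supremum over $\mathcal C$ with the minimum over α. Optimizing r gives $\sup_{\mathcal C}(H+\alpha E)=\ln Z_\alpha(\nu)$ for $\alpha>0$. The supremum at $\alpha=0$ dominates all of these because $E\le0$, so that endpoint does not lower the infimum. The lower limit is thus at least $F(\rho)$.

Now let $\rho=\infty$, and put $\alpha_*=\inf\{\alpha:Z_\alpha(\nu)=1\}$, so that $F(\infty)=\alpha_*-1$. Coordinates can be ignored, so the lower limit is at least $F(\rho')\ge-1$ for every finite $\rho'$. If $0<\alpha_0<\alpha_*$, then $Z_\alpha\ge Z_{\alpha_0}>1$ for $\alpha\le\alpha_0$. Hence $F(\rho')\ge\alpha_0-1$ for large $\rho'$. Let $\alpha_0\uparrow\alpha_*$. ∎

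### A.2 Proofs for Section 4

The Gaussian hazard rate $\lambda=\Phi'/\bar\Phi$ is increasing and convex (Sampford, 1953). It satisfies $\lambda(b)\ge\max\{b,\sqrt{2/\pi}\}$ for $b\ge0$. Convexity gives
$$\frac{\bar\Phi(b+\varepsilon)}{\bar\Phi(b-\varepsilon)}=\exp\Big(-\int_{b-\varepsilon}^{b+\varepsilon}\lambda\Big)\le e^{-\delta\lambda(b)}.\tag{5}$$

**Lemma 3 (Hardy–Littlewood–Pólya criterion).** Let φ be an increasing bijection of $[0,1]$, smooth on $(0,1]$ with $\varphi',\varphi''>0$. If $\varphi'/\varphi''$ is concave, then $\varphi^{-1}$ is a gauge.

*Proof.* Define T by $T(\varphi(y))=\varphi'(y)^2/\varphi''(y)$. Then $T'(\varphi(y))=1+(\varphi'/\varphi'')'(y)$, so T is concave.

Consider a segment $g_t=g+tf$ of functions bounded away from zero, and write $M=M_\mu(g_t)$. Differentiating $\varphi(M)=\int\varphi(g_t)$ gives
$$\varphi'(M)M'=\int\varphi'(g_t)f,\qquad\varphi'(M)M''=\int\varphi''(g_t)f^2-\varphi''(M)(M')^2.$$
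By the Cauchy–Schwarz and Jensen inequalities,
$$\big(\varphi'(M)M'\big)^2\le\int\varphi''(g_t)f^2\cdot\int T(\varphi(g_t))\le\frac{\varphi'(M)^2}{\varphi''(M)}\int\varphi''(g_t)f^2.$$
Hence $M''\ge0$. For general functions, replace g by $\eta+(1-\eta)g$ and let $\eta\downarrow0$. ∎

**Lemma 4 (one Gaussian feature).** Let w be a gauge, let κ be its left derivative at 1, and let $0<b_0\le\infty$. Suppose that
$$w\big(\bar\Phi(b+\varepsilon)\big)\le\kappa\,\bar\Phi(b-\varepsilon)\qquad(0\le b<b_0).\tag{6}$$
Then
$$Z_w(\gamma_1)\le1+2\sum_{j\ge0}w\big(\bar\Phi(b_0+j\delta)\big),$$
where the sum is zero if $b_0=\infty$.

*Proof.* It suffices to consider compact separated sets. Split each set according to the components of its ε-neighborhood, and replace each piece by its convex hull. This preserves separation and does not decrease $\sum_iw(\gamma_1(A_i))$. We now have finitely many closed intervals with gaps longer than δ.

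Cut the line at the midpoints of the gaps. Choose a cell whose closure contains 0, and call its interval central. The function $w(q)-\kappa q$ is nondecreasing, so at the mass of the central interval it is at most $1-\kappa$.

Every other interval has its own cut point on the side facing the origin. Let b be the absolute value of that point. The mass q of the interval is at most $\bar\Phi(b+\varepsilon)$. If $b<b_0$, then (6) gives
$$w(q)-\kappa q\le\kappa\big(\bar\Phi(b-\varepsilon)-\bar\Phi(b+\varepsilon)\big),$$
which is at most κ times the mass of the corresponding gap.

The intervals and gaps are disjoint. So the central interval and those with $b<b_0$ contribute at most $(1-\kappa)+\kappa=1$ in total. The remaining cut points are at least δ apart on each side, which gives the stated sum. ∎

**Proof of Theorem 4.**

*Step 1: the gauge.* Put $u=3+\delta$ and define
$$\sigma(y)=\sqrt{u^2+2\ln(1/y)},\qquad\theta(y)=\delta(\sigma(y)-u),$$
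$$\kappa=\int_0^1e^{-\theta},\qquad\varphi(y)=\frac1\kappa\int_0^ye^{-\theta}.$$
Then $\varphi'/\varphi''=y\sigma(y)/\delta$. Its derivative $(\sigma-1/\sigma)/\delta$ decreases in y. By Lemma 3, $w=\varphi^{-1}$ is a gauge, and $w'(1)=\kappa$.

Let V be uniform on $[0,1]$, so that $\mathbb E\ln(1/V)=1$. Jensen's inequality, applied to the exponential and then to the square root, gives
$$\kappa=\mathbb Ee^{-\theta(V)}\ge e^{-\delta(\sqrt{u^2+2}-u)}\ge e^{-\delta/u}.\tag{7}$$

*Step 2: verifying (6) for all $b\ge0$.* Put $y=\bar\Phi(b-\varepsilon)$ and $\lambda=\lambda(b)$. The same two applications of Jensen's inequality, together with (7), give
$$\varphi(\kappa y)=y\,\mathbb Ee^{-\theta(\kappa yV)}\ge y\exp\Big(-\delta\Big[\sqrt{u^2+2\ln(1/y)+2\delta/u+2}-u\Big]\Big).$$
Using $b\le\lambda$ and $\ln x\le x-1$,
$$2\ln(1/y)\le2\ln\big(1/\bar\Phi(b)\big)=b^2+2\ln\big(\sqrt{2\pi}\,\lambda\big)\le\lambda^2+6\lambda-2.$$
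Also $1/u\le1/3\le\lambda$. The expression under the square root is therefore at most
$$u^2+\lambda^2+6\lambda+2\delta\lambda=(u+\lambda)^2.$$
By (5), $\varphi(\kappa y)\ge ye^{-\delta\lambda}\ge\bar\Phi(b+\varepsilon)$, which is (6). Lemma 4 and Theorem 1 now give $Z_w(\gamma_n)=1$.

*Step 3: the upper bound.* Put
$$y=w(1/K),\qquad a=\sqrt{2\ln K},\qquad r=\sqrt{2\ln(1/y)}\le a.$$
By (3), $\mathcal A\le e^{-L}$, where $L=\ln(Ky)=(a^2-r^2)/2$.

If $r\le a-2\delta$, then $L\ge\delta a$. Otherwise, convexity gives $1/K=\varphi(y)\le y\varphi'(y)=ye^{-\theta(y)}/\kappa$. With (7), this yields
$$L\ge\theta(y)-\delta/u\ge\delta(r-u-1/u)\ge\delta(a-4-3\delta).$$
In both cases $L\ge2\varepsilon a-8\varepsilon-12\varepsilon^2$.

*Step 4: the lower bound.* Let W be the maximum of K independent standard Gaussians. The probability that the largest exceeds the second largest by more than τ is
$$K\int\Phi'(x+\tau)\Phi(x)^{K-1}dx=\mathbb Ee^{-\tau W-\tau^2/2}\ge e^{-\tau\sqrt{2\ln K}-\tau^2/2}.\tag{8}$$
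Here we used Jensen's inequality and $\mathbb EW\le\sqrt{2\ln K}$. The largest-coordinate rule is robust on this event when $\tau=\delta$. By symmetry, all classes have the same accuracy. ∎

**Proof of Theorem 5.** Fix $\eta\in(0,1)$ and put
$$b_0=(1+\eta)\sqrt{2\ln\beta},\qquad\alpha=1-2\delta(1-\eta)/b_0.$$
Then $\alpha\to1$. For the power gauge we have $\kappa=\alpha$, and by (5), condition (6) follows from
$$(1-\alpha)\ln\frac1{\bar\Phi(b+\varepsilon)}+\ln\frac1\alpha\le\delta\lambda(b).\tag{9}$$

There is a constant $C=C(\varepsilon,\eta)$ with $\ln(1/\bar\Phi(b+\varepsilon))\le(1+\eta)b^2/2+C$ for all $b\ge0$. Uniformly in $0\le b<b_0$, the left side of (9) is thus at most $\delta(1-\eta^2)b+o(1)$. Since $\lambda(b)-(1-\eta^2)b\ge\eta^2\lambda(0)$, (9) holds for large β.

Lemma 4 and $\bar\Phi(x)\le e^{-x^2/2}$ give $Z_\alpha(\gamma_1)\le1+\beta^{-1-\eta}$ for large β. By Theorem 1 and (3),
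$$-\ln\mathcal A\ge(1-\alpha-\beta^{-\eta})\ln K=\Big(\frac{1-\eta}{1+\eta}-o(1)\Big)\,\delta s\sqrt{2\ln\beta}.$$
Letting $\eta\downarrow0$ proves the first inequality.

For the second, note that $s\ge1$. Take $\lceil s\rceil$ disjoint blocks of $\lceil\beta\rceil$ coordinates. For large β they use at most $4s\beta=4n/\ln\beta\le n$ coordinates. Apply the largest-coordinate rule in each block. This gives $\lceil\beta\rceil^{\lceil s\rceil}\ge K$ separated sets of equal mass. By (2) and (8),
$$\mathcal A\ge\tfrac12\exp\Big(-\lceil s\rceil\big(\delta\sqrt{2\ln\lceil\beta\rceil}+\delta^2/2\big)\Big).\qquad∎$$

**Proof of Theorem 6.** An ℓp attack changes a difference of two coordinates by at most $\tau=2^{1-1/p}\varepsilon$. So (8) gives the lower bound on $\mathcal A_p$.

Fix $\eta>0$. We claim that a subset of the Euclidean unit ball with pairwise ℓp distances above $2^{1/p}(1+\eta)$ has size at most some $m(\eta)$, independently of n. Since
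$$\|v\|_p\le\|v\|_2^{2/p}\|v\|_\infty^{1-2/p},$$
every pair has Euclidean distance above $\sqrt2(1+\eta)$ or ℓ∞ distance above $1+\eta$.

- Pairs of the first kind have inner product below $-2\eta$. Expanding the squared norm of a sum shows that a set with only such pairs has at most $1+1/(2\eta)$ points.
- A pair of the second kind has a coordinate in which one point exceeds η and the other is below $-\eta$. Each point has at most $\eta^{-2}$ coordinates of magnitude above η. A random sign vector agrees with it on all of these with probability at least $2^{-1/\eta^2}$. For a set with only such pairs these events are disjoint, so it has at most $2^{1/\eta^2}$ points. This is Hansel's argument.

Ramsey's theorem proves the claim.

Put $r=\tau/(1+\eta)$. Points in distinct robust regions are at ℓp distance above $2\varepsilon=2^{1/p}(1+\eta)r$. By the claim, each point of $\mathbb R^n$ lies in at most $m(\eta)$ of the open Euclidean r-neighborhoods of these regions.

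The Gaussian isoperimetric inequality (Borell, 1975) states that the r-neighborhood of a set of mass q has mass at least $w(q)=\Phi(\Phi^{-1}(q)+r)$. Hence $\sum_iw(\gamma_n(R_i))\le m(\eta)$. This w is increasing and concave, so the argument for (3) gives
$$\mathcal A_p(\gamma_n,K)\le\frac{m(\eta)}{K\,w(1/K)}=\exp\big(-(r+o(1))\sqrt{2\ln K}\big).$$
Let $\eta\downarrow0$. ∎
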